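# Gradient Alignment Learns the Absolute Difference of the Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter Gradient Alignment (IGA) seeks an invariant predictor by penalizing the variance of the loss gradient across environments. On problems such as Colored MNIST, however, the gradients differ even at the invariant predictor. We determine what IGA learns when it cannot align them. For two environments with arbitrary continuous positive densities, a Sobolev kernel and the exponential loss, IGA converges as the penalty grows to the Bayes posterior of the measure $|P_1-P_2|$. The limit depends on neither the order nor the length scale of the kernel. Where the two classes shift in opposite directions, this law holds for all problems exactly when the loss has a variance-stabilizing link. Sigmoid cross-entropy gives hard decisions instead. On Colored MNIST, we prove that gradient flow on IGA with wide networks approaches the optimal out-of-distribution accuracy, while the penalty stays bounded away from zero.

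## 1 Introduction

A predictor is often deployed in environments that were absent from its training data. Out-of-distribution (OOD) generalization asks for a predictor with the smallest worst-case risk over such environments. Koyama & Yamaguchi (2020) approach it by looking for the most informative feature $\Phi$ that makes the label $Y$ conditionally independent of the environment $\mathcal E$. Their algorithm, IGA, minimizes

$$J_\lambda=\bar L+\lambda V,\qquad \bar L=\mathbb E[L_{\mathcal E}],\qquad V=\operatorname{trace}\operatorname{Var}(\nabla L_{\mathcal E}), \tag{1}$$

where $L_\epsilon$ is the risk in environment $\epsilon$. They derive $V$ as a surrogate for $I(Y;\mathcal E\mid\Phi)$, and observe that OOD accuracy on Colored MNIST improves with $\lambda$ until it levels off.

That derivation does not explain the observation. A predictor that ignores color still has a derivative with respect to the weights that read color. This derivative varies with the color–label correlation, which is the quantity that changes between environments. So $V$ is positive at the invariant predictor, although the conditional mutual information is zero there. This raises the question we study: **if the gradients cannot be aligned, what does gradient alignment learn?**

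Empirical risk minimization (ERM) on two environments predicts labels in proportion to $p_1(x,y)+p_2(x,y)$. We show that IGA, with a suitable loss, predicts them in proportion to

$$|p_1(x,y)-p_2(x,y)|. \tag{2}$$

It favors the label whose frequency *changes* the most. On Colored MNIST, (2) is proportional to the unobserved environment in which color is independent of the label, and this is why IGA can succeed there. Our contributions are as follows.

1. We prove the law (2) for Sobolev kernels, without any causal or invariance assumption. It gives a necessary and sufficient condition for IGA to return the invariant predictor.
2. We characterize the losses for which the law holds under opposed shifts, and find the different limit of sigmoid cross-entropy.
3. We prove that gradient flow on (1) solves Colored MNIST, for neural tangent kernels of every depth and for wide two-layer networks trained on finite samples.

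Section 2 fixes the setting and Section 3 states the law. Section 4 treats Colored MNIST, and Section 5 treats more classes and environments. The longer proofs are in the appendix. Our results are asymptotic, and we report no experiments.

## 2 Notations and Problem Setting

**Environments.** Let $Y\in\{\pm1\}$, and let $X$ lie in an open set $\Omega\subset\mathbb R^n$, $n\ge2$. Two equally weighted environments have joint densities $p_1(x,y)$ and $p_2(x,y)$ that are continuous and positive on $\Omega$. Put

$$\bar p_y=\tfrac12\big(p_1(\cdot,y)+p_2(\cdot,y)\big),\qquad d_y=\tfrac12\big(p_1(\cdot,y)-p_2(\cdot,y)\big).$$

The *opposed region* is $O=\{d_+d_-<0\}$, and the *concordant region* is $U=\{d_+d_->0\}$. On $O\cup U$, the posterior of $|P_1-P_2|$ is

$$\eta=\frac{|d_+|}{|d_+|+|d_-|}.$$

Convergence in probability refers to the pooled law of $X$. It then also holds under every other law with a density on $\Omega$.

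**Heads.** A *head* is a nonnegative $C^2$ loss $\ell(z,y)$, defined for $z$ in an open interval $I\ni0$, with two properties. The slopes $w_y=-y\,\partial_z\ell(\cdot,y)$ are positive, and $q=w_-/(w_++w_-)$ is an increasing bijection from $I$ to $(0,1)$. Thus $q(z)$ is the probability of $Y=1$ that the output $z$ represents. At that probability, the variance of the loss derivative is

$$\rho^2:=q\,w_+^2+(1-q)\,w_-^2=w_+w_- .$$

We call a head *stabilized* if $\rho$ is constant.

| Head | $\ell(z,y)$ | $q(z)$ | $\rho^2$ |
|---|---|---|---|
| Sigmoid cross-entropy | $\log(1+e^{-yz})$ | $1/(1+e^{-z})$ | $q(1-q)$ |
| Exponential | $e^{-yz}$ | $1/(1+e^{-2z})$ | $1$ |
| Sine cross-entropy, $I=(-\frac\pi2,\frac\pi2)$ | $-\log\frac{1+y\sin z}{2}$ | $(1+\sin z)/2$ | $1$ |

**Model.** The parameter is a function $z$ in the reproducing kernel Hilbert space $H$ of a kernel $K$, with range in a compact subset of $I$. Gradients are taken in $H$. This is the usual description of a network with fixed tangent features. Writing $K\mu=\int K(x,\cdot)\mu(x)\,dx$, we have

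$$V(z)=\|K\mu_z\|^2,\qquad \mu_z(x)=\mu(x,z(x)),\qquad \mu(x,z)=d_-(x)w_-(z)-d_+(x)w_+(z). \tag{3}$$

In Section 3, $H$ is the Sobolev space of integer order $r>n/2$ and length scale $\tau>0$, with

$$\langle f,g\rangle=\sum_{j=0}^r\binom rj\tau^{2j}\int_{\mathbb R^n}\nabla^jf\cdot\nabla^jg .$$

Its kernel is the Matérn kernel, the Green function of $A=(1-\tau^2\Delta)^r$.

**Formal problem statement.** The infimum of (1) need not be attained. An *IGA path* is any family $(z_\lambda)$ with $J_\lambda(z_\lambda)-\inf J_\lambda\to0$ as $\lambda\to\infty$. We seek the limit of $q(z_\lambda)$.

## 3 Theory

### 3.1 Related theoretical works

The identification results that we know for gradient matching concern models in which gradients agree at the desired predictor. The Causal Dantzig (Rothenhäusler et al., 2019) equates squared-loss gradients in linear structural models with additive interventions. Shen et al. (2023) develop this into a robust regression method. Zhang et al. (2023) give a nonlinear causal family in which invariant prediction implies equal gradients.

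Hemati et al. (2023) and Chen et al. (2025) bound transfer error by discrepancies between derivatives of the risks. These bounds do not identify the minimizer, and the target in Chen et al. is a mixture of the training environments. Closest to our question, Wang et al. (2026) describe the regularization paths of IGA and other methods. They use low-order expansions near the onset of a feature, with exact formulas in a bilinear model.

We find the global, nonparametric limit, including where gradient matching is infeasible.

### 3.2 The absolute-difference law

**Theorem 3.1.** *Use the exponential head. For every $r$, every $\tau$ and every IGA path,*

$$q(z_\lambda)\longrightarrow\eta\quad\text{in probability on }O\cup U.$$

To see where $\eta$ comes from, put $\kappa=\operatorname{sign}d_-$ and $\omega=\frac12(\operatorname{logit}q(z)-\operatorname{logit}\eta)$. For any head, (3) becomes

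$$\mu(x,z)=2\kappa\sqrt{|d_+d_-|}\;\rho(z)\times\begin{cases}\sinh\omega,&x\in U,\\ \cosh\omega,&x\in O.\end{cases} \tag{4}$$

On $U$, predicting $\eta$ cancels the local gradient difference. On $O$, nothing cancels it, but predicting $\eta$ minimizes its size if $\rho$ is constant.

This computation does not yet prove the theorem. The kernel lets differences at distinct inputs cancel each other, so IGA may profit from predicting badly at some inputs. The proof shows that on $O$, such predictions concentrate on the zero set of a dual function, and that this set has measure zero. On $U$, an interior estimate shows that the large Lagrange multipliers generated by $O$ do not disturb the limit. Because bad predictions may persist on shrinking sets, the theorem gives convergence of bounded risks, such as the Brier score. We do not claim it for unbounded risks.

The next theorem shows how the limit depends on the head.

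**Theorem 3.2.** *Consider any head and any IGA path.*

*(a) If the head is stabilized, then $q(z_\lambda)\to\eta$ in probability on $O$.*

*(b) Conversely, if this convergence holds, then $\rho'(q^{-1}(\eta(x)))=0$ for almost every $x\in O$.*

*(c) For the sigmoid head, there is an open set $R\subset O$, independent of the path, such that in probability on $O\cap\{\eta\ne\frac12\}$,*

$$q(z_\lambda)\longrightarrow\begin{cases}\mathbf 1\{\eta>\frac12\}&\text{outside }R,\\ \mathbf 1\{\eta<\frac12\}&\text{on }R.\end{cases}$$

*If the densities are bounded, the probability of $R\cap\{\eta\ne\frac12\}$ tends to zero as $\tau\to0$.*

*In cases (a) and (c), $\inf V>0$ whenever $O$ is nonempty.*

### 3.3 When the limit is the invariant predictor

Suppose $X$ is an unknown diffeomorphic image of an invariant feature $S$ and a spurious feature $C$, of any dimensions, with

$$p_\epsilon(s,c,y)=p(s,y)\,p_\epsilon(c\mid y).$$

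The predictor $P(Y=1\mid S)$ has the same risk in all environments of this form, and it is Bayes optimal in those where $C\perp Y$. It is therefore OOD optimal over any such family that contains one of the latter. This is the controllability argument of Koyama & Yamaguchi (2020).

**Corollary 3.3.** *Suppose $D_y(c)=p_1(c\mid y)-p_2(c\mid y)$ is nonzero almost everywhere for both labels. With the exponential head, the log-odds of IGA converge in probability to*

$$\operatorname{logit}P(Y=1\mid S)+\log\big|D_+(C)/D_-(C)\big|.$$

*Hence IGA returns the invariant predictor if and only if $|D_+|=|D_-|$ almost everywhere.*

*Proof.* The Jacobian cancels in $|d_+/d_-|$. Apply Theorem 3.1. □

The condition allows $C$ to be strongly predictive, in the same direction, in both training environments. It fails when $C\mid Y\sim N(Ym_\epsilon,1)$ with $m_1\ne\pm m_2$, because $|D_+/D_-|$ is then of order $e^{(m_1+m_2)c}$ as $c\to\infty$.

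**Corollary 3.4.** *Let $X=(S,C)$, with $S$ uniform on $(0,1)$ and $P(Y=1\mid S)=S$. Let $p_\epsilon(c\mid y)=(1+b_\epsilon cy)/2$ on $(-1,1)$, for distinct $b_1,b_2\in(-1,1)$. Then IGA returns the invariant predictor if and only if the head is stabilized.*

*Proof.* Here $O$ has full measure and $\eta=s$. Apply Theorem 3.2(a,b) and the continuity of $\rho'$. □

## 4 Gradient Flow of IGA on Colored MNIST

Section 3 concerns near-minimizers and inputs with a density. We now treat training dynamics, with neural kernels and images that need not have a density.

### 4.1 Setup

Let the gray image $S$ have any law with compact support in $[0,\infty)^k\setminus\{0\}$. Let $\eta(S)=P(Y=1\mid S)$ be bounded away from $0$ and $1$, and almost surely different from $\frac12$. In environment $b\in[-1,1]$, the color $C\in\{\pm1\}$ equals $Y$ with probability $(1+b)/2$, given $(S,Y)$. The input is $X=(S,0)$ if $C=1$, and $X=(0,S)$ otherwise.

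Training uses finitely many values $b_\epsilon\in(-1,1)$, not all equal. Since $P_b=(1+bCY)P_0$, the absolute difference of two environments is a multiple of $P_0$. So $\eta$ has the same meaning as before.

Let the activation $a$ be Lipschitz, convex, nondecreasing and not affine, with $a(0)\ge0$. ReLU, ELU and softplus qualify. We take $K=K_l$ for any $l\ge2$, where

$$\Sigma_1=K_1=1+x\cdot x',\qquad \Sigma_{l+1}=\mathbb E[a(u)a(u')],\qquad K_{l+1}=\Sigma_{l+1}+K_l\,\mathbb E[a'(u)a'(u')].$$

Here $u,u'$ are the values at $x,x'$ of a centered Gaussian process with covariance $\Sigma_l$. This is the neural tangent kernel (Jacot et al., 2018) of a network with first-layer biases.

### 4.2 Result

Put $q_*=\eta$ for the exponential head and $q_*=\mathbf 1\{\eta>\frac12\}$ for the sigmoid head.

**Theorem 4.1.** *For either head, the gradient flow $z^\lambda_t$ of $J_\lambda$ started at zero satisfies*

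$$\lim_{\lambda\to\infty}\ \limsup_{t\to\infty}\ \sup_{|b|\le1}\ \mathbb E_b\big|q(z_t^\lambda(X))-q_*(S)\big|=0 .$$

For finite width, take $z_\theta(x)=m^{-1/2}\sum_{j\le m}v_j\,a(u_j\cdot(x,1))$ with softplus $a$. Initialize $m/2$ units with independent standard Gaussian weights, and duplicate each with $v_j$ negated. Train both layers by gradient flow on the empirical version of (1), with i.i.d. samples from each environment.

**Theorem 4.2.** *For either head and every $\delta>0$, there are $\lambda$ and $T$ such that*

$$\sup_{|b|\le1}\mathbb E_b\big|q(z_{\theta_T}(X))-q_*(S)\big|\le\delta$$

*with probability tending to one as the width and all sample sizes tend to infinity.*

For the standard benchmark, $\eta\in\{\frac14,\frac34\}$. Both heads then approach the optimal worst-case accuracy of 75%. Equation (9) in Appendix B gives the corresponding penalties.

| Head | Predictor | $V/V(0)$ |
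|---|---|---|
| Exponential | invariant posterior (the limit) | $3/4$ |
| Sigmoid | invariant posterior | $9/16$ |
| Sigmoid | hard invariant classifier (the limit) | $1/4$ |

With the sigmoid head of the original algorithm, IGA thus learns the right decisions with unbounded confidence, and its cross-entropy diverges in every environment. The exponential head gives the right probabilities as well.

These theorems concern the regime in which the tangent kernel barely moves. They do not cover feature learning, or the batch normalization and Adam used in the original experiments.

## 5 More Classes and Environments

Beyond two classes and two environments, we can give a general formula only for a lookup table. Let $X$ and $Y$ take finitely many values. Give each $x$ a parameter $\theta_x$ on the positive part of the unit sphere, and set $q(y\mid x)=\theta_{x,y}^2$. Use cross-entropy and the gradient on the sphere. This generalizes the sine head.

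**Proposition 5.1.** *For finitely many environments, if all the variances below are positive, every IGA path converges to*

$$q(y\mid x)\ \propto\ \sqrt{\operatorname{Var}\,p_{\mathcal E}(x,y)}.$$

*Proof.* Projecting the Euclidean gradient onto the tangent space of the sphere gives

$$V=4\sum_x\Big(\sum_y\frac{\operatorname{Var}p_{\mathcal E}(x,y)}{q(y\mid x)}-\operatorname{Var}p_{\mathcal E}(x)\Big).$$

This diverges at the boundary, and by Cauchy–Schwarz it has the stated unique minimizer. Since $\bar L\ge0$, $V$ tends to its infimum along every IGA path. □

Where ERM uses the mean frequency across environments, IGA uses the standard deviation.

Extended Colored MNIST (Koyama & Yamaguchi, 2020) also varies the probability $\beta_\epsilon$ of each value of a third channel. The relevant variance is that of $\beta_{\mathcal E}(1+b_{\mathcal E}cy)$. The limit in Proposition 5.1 therefore ignores color exactly when $\operatorname{Cov}(\beta_{\mathcal E},\beta_{\mathcal E}b_{\mathcal E})=0$ for both channel values. If $\beta$ and $b$ vary independently, this covariance is $\mathbb E[b]\operatorname{Var}\beta$. Varying the law of an invariant feature can thus make IGA use a spurious one.

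## 6 Other Related Works

Invariant risk minimization and Colored MNIST are due to Arjovsky et al. (2019). Kamath et al. (2021) and Rosenfeld et al. (2021) exhibit failures of that method in two-bit and Gaussian models, and our examples follow theirs. Fish (Shi et al., 2022) and Fishr (Rame et al., 2022) match other gradient statistics and are not covered here.

Bao et al. (2021) and Puli et al. (2022) deliberately construct a distribution in which the spurious correlation is absent. Our results show when IGA fits such a distribution implicitly. On $U$, the limit $\eta$ is the Wald ratio of instrumental-variable analysis (Imbens & Angrist, 1994), with the environment as the instrument.

Heads are proper composite losses (Reid & Williamson, 2010), and the sine head uses the classical arcsine transformation (Anscombe, 1948). The finite-width argument adapts lazy training (Chizat et al., 2019; Liu et al., 2020) to an objective that itself contains gradients.

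# Appendix

## A Proof of the Absolute-Difference Law

### A.1 The dual function

Let $\mathcal Z$ be the set of measurable functions on $\Omega$ with range in a compact subset of $I$. Both $\bar L(z)$ and $K\mu_z$ make sense for $z\in\mathcal Z$. The first lemma is a Lyapunov-type convexity statement.

**Lemma A.1.** *The closure $\mathcal C$ of $\{(\bar L(z),K\mu_z):z\in\mathcal Z\}$ in $\mathbb R\times H$ is convex. It is unchanged if $z$ is restricted to the model.*

*Proof.* Each $z\in\mathcal Z$ is an almost-everywhere limit of $C_c^\infty$ functions with values in one compact subinterval of $I$. Dominated convergence and the bound $\|K\mu\|\le K(0,0)^{1/2}\|\mu\|_{L^1}$ give the second claim.

For convexity, fix $\alpha\in(0,1)$ and take increasingly fine stripes $E_j$ whose indicators tend weak-* to $\alpha$. For every Bochner-integrable $f$, we have $\int_{E_j}f\to\alpha\int f$ in norm, as one checks first for simple functions. The function equal to $z$ on $E_j$ and to $z'$ elsewhere therefore realizes the required convex combination in the limit. □

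Let $F$ be the element of least norm in the closure of $\{K\mu_z:z\in\mathcal Z\}$, which is convex by Lemma A.1. Then $\inf V=\|F\|^2$. Put

$$M(x)=\inf_{z\in I}F(x)\,\mu(x,z).$$

**Lemma A.2.** *$M$ is integrable and $\int M=\|F\|^2$. Along every IGA path, $K\mu_{z_\lambda}\to F$ in $H$ and $F\mu_{z_\lambda}\to M$ in $L^1(\Omega)$.*

*Proof.* For each fixed $z$ in the model, $\lambda V(z_\lambda)\le\bar L(z)+\lambda V(z)+o(1)$. Hence $V(z_\lambda)\to\|F\|^2$. The projection inequality gives

$$\int F\mu_z=\langle F,K\mu_z\rangle\ge\|F\|^2\qquad(z\in\mathcal Z). \tag{5}$$

It follows that $\|K\mu_{z_\lambda}-F\|^2\le V(z_\lambda)-\|F\|^2\to0$.

Enumerate a countable dense subset of $I$. At each $x$, choose among its first $j$ elements one that minimizes $F(x)\mu(x,\cdot)$. Applying (5) to this choice and using monotone convergence gives $\int M\ge\|F\|^2$. On the other hand, $M\le F\mu_{z_\lambda}$ and $\int F\mu_{z_\lambda}\to\|F\|^2$. The remaining claims follow. □

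We use the following result.

**Level-set theorem** (Ambrosio et al., 2020, Theorem 1.1). *Let $u$ be locally integrable on an open subset of $\mathbb R^n$, $n\ge2$, and suppose $\Delta u$ is a locally finite signed measure. Then the absolutely continuous part of $\Delta u$ vanishes almost everywhere on $\{u=0\}$.*

On $O$, write $g(x,z)=\kappa\mu(x,z)=|d_+|w_+(z)+|d_-|w_-(z)>0$.

**Lemma A.3.** *Suppose that along some sequence $\lambda_j\to\infty$, $\liminf_j g(x,z_{\lambda_j}(x))>0$ for almost every $x\in O$. Then $F\ne0$ almost everywhere on $O$.*

*Proof.* Work in a ball contained in $O$, where $\kappa$ is constant. Since $AK\mu=\mu$, Lemma A.2 gives $\kappa AF=\lim_jg(\cdot,z_{\lambda_j})$ as distributions. Thus $\kappa AF$ is a nonnegative Radon measure. By Fatou's lemma, its absolutely continuous part has a positive density almost everywhere.

Put $u_i=(1-\tau^2\Delta)^iF$, so that $u_r=AF$. If $(1-\tau^2\Delta)u$ is a locally finite measure, then $u$ is locally integrable. Indeed, locally it is a smooth function plus the convolution of a finite measure with the integrable Bessel kernel. By downward induction, $u_{r-1},\dots,u_0$ are locally integrable, and each $\tau^2\Delta u_i=u_i-u_{i+1}$ is a locally finite measure.

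Let $Z=\{F=0\}$. If $u_i=0$ almost everywhere on $Z$, the level-set theorem shows that the absolutely continuous part of $u_{i+1}$ vanishes almost everywhere on $Z$. By upward induction this holds for $AF$. Hence $Z$ is null in the ball. □

### A.2 Proof of Theorem 3.2

**(a)** By (4), $g\ge2\rho\sqrt{|d_+d_-|}$, so $F\neq0$ almost everywhere on $O$. The function $g(x,\cdot)$ is unbounded above and $M$ is finite almost everywhere. This forces $\kappa F>0$ almost everywhere on $O$. Lemma A.2 now says that

$$\int_O|F|\sqrt{|d_+d_-|}\,(\cosh\omega_\lambda-1)\to0,$$

where $\omega_\lambda$ is $\omega$ evaluated at $z_\lambda$. Hence $\omega_\lambda\to0$ in probability on $O$.

**(b)** Put $z^*=q^{-1}(\eta)$. Take a sequence along which $z_\lambda\to z^*$ and $F\mu_{z_\lambda}\to M$ almost everywhere on $O$. Lemma A.3 applies, and $F\mu(x,z^*)=M(x)$. So for almost every $x\in O$, $z^*(x)$ is an interior extremum of $g(x,\cdot)$. Differentiating (4) at $\omega=0$ gives $\rho'(z^*(x))=0$.

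**(c)** Here $g=|d_+|(1-q)+|d_-|q\ge\min(|d_+|,|d_-|)$, so $F\ne0$ almost everywhere on $O$. Put $R=O\cap\{\kappa F<0\}$. By Lemma A.2, $g$ tends in probability to its infimum on $O\setminus R$ and to its supremum on $R$. Since $g$ is affine in $q$, this gives the stated limit.

Now let the densities be bounded, and write $K_\tau$ for the kernel operator. The set

$$\mathcal B=\{d_-q-d_+(1-q):\ q:\Omega\to[0,1]\text{ measurable}\}$$

is weakly compact in $L^2$. Thus $F=K_\tau\mu^\tau$, where $\mu^\tau$ minimizes $\|K_\tau^{1/2}\mu\|_{L^2}$ over $\mathcal B$. The operator $K_\tau^{1/2}$ is the Fourier multiplier $(1+\tau^2|\xi|^2)^{-r/2}$. It is a self-adjoint contraction and tends strongly to the identity as $\tau\to0$.

Let $\mu^*\in\mathcal B$ have the smallest modulus at each point. Then $\|K_\tau^{1/2}\mu^\tau\|_{L^2}\le\|\mu^*\|_{L^2}$. Any weak limit point of $\mu^\tau$ is also one of $K_\tau^{1/2}\mu^\tau$. It therefore has norm at most $\|\mu^*\|_{L^2}$, and so equals $\mu^*$.

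Finally, $\int F\mu^\tau=\|F\|^2=\int M$ implies $F\mu^\tau=M$ almost everywhere. Hence, almost everywhere on $O$,

$$\kappa(\mu^\tau-\mu^*)=\big||d_+|-|d_-|\big|\,\mathbf 1_R .$$

The integral of the left side over any bounded measurable subset of $O$ tends to zero, which proves the claim about $R$.

In (a) and (c), $F\ne0$ whenever $O$ is nonempty, so $\inf V>0$. □

### A.3 Proof of Theorem 3.1

Theorem 3.2(a) covers $O$. For $U$, we need an estimate of Caccioppoli type.

**Lemma A.4.** *Let $\zeta\in C_c^\infty$ with $0\le\zeta\le1$, and put $\chi=\zeta^{2r}$. There is a constant $B$ such that $\langle\chi G,G\rangle\ge-B\int_{\operatorname{supp}\zeta}G^2$ for all $G\in H$.*

*Proof.* Put $N_j=\|\zeta^j\nabla^jG\|_{L^2(\operatorname{supp}\zeta)}$, and let $B$ change from line to line. For $1\le j<r$, integration by parts gives $N_j^2\le BN_{j-1}(N_j+N_{j+1})$. Young's inequality and induction on $j$ give $N_j\le\delta N_{j+1}+B_\delta N_0$ for every $\delta>0$. Consequently $N_j\le\delta N_r+B_\delta N_0$ for all $j<r$.

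Since $|\nabla^i\chi|\le B\zeta^{2r-i}$, the Leibniz rule gives

$$\langle\chi G,G\rangle\ge\tau^{2r}N_r^2-B\sum_{i<j\le r}N_iN_j .$$

Take $\delta$ small and apply Young's inequality again. □

**Step 1: duality.** The set $\mathcal C\subset[0,\infty)\times H$ is closed and convex. So $l+\lambda\|v\|^2$ attains its minimum over $\mathcal C$ at some $(l,v)$, and this minimum is $\inf J_\lambda$. Put $G=G_\lambda=2\lambda v$, and define

$$\mathcal D(f)=\inf_{z\in\mathcal Z}\Big[\bar L(z)+\int f\mu_z\Big]\qquad(f\in H).$$

Always $\mathcal D(f)\le l+\langle f,v\rangle$, and first-order optimality gives equality at $f=G$. Therefore

$$\mathcal D(f)-\mathcal D(G)\le\frac{\langle f-G,G\rangle}{2\lambda}. \tag{6}$$

Convexity of the squared norm also gives

$$0\le\bar L(z_\lambda)+\int G\mu_{z_\lambda}-\mathcal D(G)\le J_\lambda(z_\lambda)-\inf J_\lambda\to0. \tag{7}$$

For the exponential head, the integrand defining $\mathcal D(f)$ is $\alpha_+e^{-z}+\alpha_-e^{z}$, where $\alpha_\pm=\bar p_\pm\mp d_\pm f$. Call $f$ *feasible* where both coefficients are nonnegative. Pointwise minimization gives

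$$\mathcal D(f)=\int\Lambda(f),\qquad\Lambda(f)=2\sqrt{\alpha_+\alpha_-},$$

if $f$ is feasible on $\Omega$, and $\mathcal D(f)=-\infty$ otherwise. In particular, $G$ is feasible. Note that $\Lambda$ is concave in $f$.

**Step 2: the multipliers converge on $U$.** On $U$, put

$$G_0=\frac12\Big(\frac{\bar p_+}{d_+}-\frac{\bar p_-}{d_-}\Big),\qquad W=\frac12\Big(\frac{\bar p_+}{d_+}+\frac{\bar p_-}{d_-}\Big).$$

Then $\alpha_\pm=d_\pm\big(W\mp(f-G_0)\big)$ with $d_\pm W>0$, and

$$\Lambda(f)=2\sqrt{d_+d_-\big(W^2-(f-G_0)^2\big)}. \tag{8}$$

Feasibility gives $|G_\lambda-G_0|\le|W|$. So $G_\lambda$ is bounded on compact subsets of $U$, uniformly in $\lambda$.

Take $\zeta,\chi$ as in Lemma A.4, supported in $U$. Given $\delta>0$, choose $\tilde G\in C_c^\infty$ so close to $G_0$ on $\operatorname{supp}\zeta$ that it is feasible there and $\int\chi(\Lambda(G_0)-\Lambda(\tilde G))\le\delta$. The function $f=(1-\chi)G+\chi\tilde G$ is feasible on $\Omega$. By concavity and (6),

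$$\int\chi\big(\Lambda(\tilde G)-\Lambda(G)\big)\le\frac{\langle\chi\tilde G,G\rangle-\langle\chi G,G\rangle}{2\lambda}.$$

The term $\langle\chi\tilde G,G\rangle=\int G\,A(\chi\tilde G)$ is bounded uniformly in $\lambda$. The term $-\langle\chi G,G\rangle$ is uniformly bounded above by Lemma A.4. Letting $\lambda\to\infty$ and then $\delta\to0$ gives

$$\int\chi\big(\Lambda(G_0)-\Lambda(G_\lambda)\big)\to0 .$$

By (8), the integrand dominates a positive constant times $\chi(G_\lambda-G_0)^2$. Hence $G_\lambda\to G_0$ in probability on $U$.

**Step 3: the predictions converge on $U$.** With $\alpha_\pm$ evaluated at $G_\lambda$, (7) reads

$$\int\big(\sqrt{\alpha_+}\,e^{-z_\lambda/2}-\sqrt{\alpha_-}\,e^{z_\lambda/2}\big)^2\to0 .$$

By Step 2, $\alpha_\pm\to d_\pm W>0$ in probability on $U$. Thus $e^{2z_\lambda}\to d_+/d_-$ in probability there, which is the claim. □

## B Proof of the Colored MNIST Results

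### B.1 The kernel

Let $\mathcal X$ be the compact support of $X$ under $P_0$. The kernel is invariant under swapping the two channels. It is continuous, because the Gaussian variances are positive and $a'$ is bounded with at most countably many discontinuities. Define

$$K^\pm(s,s')=\tfrac12\big[K((s,0),(s',0))\pm K((s,0),(0,s'))\big].$$

These are the Gram kernels of $\frac12[K((s,0),\cdot)\pm K((0,s),\cdot)]$, and the two families are orthogonal in $H$.

**Lemma B.1.** *$H$ is dense in $C(\mathcal X)$. Moreover, $K^-\ge0$ and $K^-(s,s)>0$.*

*Proof.* Density is equivalent to $\iint K\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. Since $K_l-\Sigma_l$ is positive semidefinite, it suffices to prove this for $\Sigma_l$, $l\ge2$.

The Gaussian process with covariance $\Sigma_l$ is Lipschitz in $L^2$, so it has continuous paths. The support of its law is the uniform closure of its reproducing kernel space. If $\iint\Sigma_{l+1}\,d\nu\,d\nu=0$, then $\int a(f)\,d\nu=0$ for every $f$ in that support.

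For $l=1$, the support consists of the affine functions. Ridge functions of a continuous nonpolynomial activation span a dense subspace of $C(\mathcal X)$ (Leshno et al., 1993), so $\nu=0$. For $l\ge2$, the support is $C(\mathcal X)$ by induction. Since $a$ maps some half-line homeomorphically onto a half-line, the functions $a(f)$ span $C(\mathcal X)$, and again $\nu=0$.

Density implies that $H$ separates $(s,0)$ from $(0,s)$, so $K^-(s,s)>0$.

For nonnegativity, compare the same-color pair with the cross-color pair. They have equal variances at each layer, and their first-layer covariances are $1+s\cdot s'$ and $1$, with $s\cdot s'\ge0$. For nondecreasing $f$ and fixed variances, $\mathbb E[f(u)f(u')]$ is nondecreasing in the covariance (Slepian, 1962). At zero covariance it is nonnegative for $f=a'$, and also for $f=a$, since $\mathbb E a(u)\ge a(0)\ge0$. Induction now gives $0\le\Sigma_l^{\rm cross}\le\Sigma_l^{\rm same}$ and $0\le K_l^{\rm cross}\le K_l^{\rm same}$. □

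### B.2 The penalty controls the prediction

Put $\gamma(x)=\eta\,w_+(z(x))+(1-\eta)\,w_-(z(x))$, and write $\gamma=\gamma^0(s)+c\,\gamma^1(s)$. Since $P_b=(1+bCY)P_0$,

$$\nabla L_\epsilon-\nabla\bar L=-(b_\epsilon-\bar b)\,\mathbb E_0[C\gamma(X)K(X,\cdot)].$$

Let $S'$ be an independent copy of $S$, and put $Q_\pm(f)=\mathbb E[K^\pm(S,S')f(S)f(S')]$. Then

$$V=\operatorname{Var}(b)\,\big[Q_-(\gamma^0)+Q_+(\gamma^1)\big]. \tag{9}$$

The pointwise infimum of $\gamma$ is $\gamma_*=2\sqrt{\eta(1-\eta)}$ for the exponential head, and $\gamma_*=\min(\eta,1-\eta)$ for the sigmoid head. Put $V_*=\operatorname{Var}(b)\,Q_-(\gamma_*)$. By Lemma B.1 and compactness, $\mathbb E[K^-(s,S')\gamma_*(S')]\ge h>0$ on the support of $S$, for a constant $h$. Expanding (9) around $\gamma_*$ gives

$$V-V_*\ge2h\operatorname{Var}(b)\,\mathbb E_0[\gamma-\gamma_*]. \tag{10}$$

Let $H_0\subset H$ be the subspace of functions invariant under the channel swap. By symmetrization, it is dense among the continuous functions of $s$. Hence $\inf_HV=\inf_{H_0}V=V_*$.

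The excess $\gamma-\gamma_*$ equals $\gamma_*(\cosh\omega-1)$ for the exponential head, and $|2\eta-1|\,|q-q_*|$ for the sigmoid head. Also, $P_b\le2P_0$. By (10), Theorem 4.1 therefore follows from

$$\lim_{\lambda\to\infty}\limsup_{t\to\infty}V(z_t^\lambda)=V_*. \tag{11}$$

### B.3 Proof of Theorem 4.1

Each objective $J$ below is nonnegative, and its gradient is Lipschitz on bounded sets. Its flow from zero therefore exists for all time and satisfies

$$\int_0^\infty\|\nabla J(z_t)\|^2dt\le J(0),\qquad\|z_t\|^2\le tJ(0). \tag{12}$$

**Exponential head.** Since $V$ is invariant under the swap, the flow of $V$ alone stays in $H_0$. There

$$V(z)=\operatorname{Var}(b)\,\mathbb E\big[K^-(S,S')\,e^{-Yz(S)-Y'z(S')}\big],$$

which is convex because $K^-\ge0$. Along this flow, $V(z_t)\le V(f)+\|f\|^2/(2t)$ for every $f\in H_0$. Given $\delta>0$, we can thus choose $T$ with $V(z_T)<V_*+\delta$.

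Up to a change of time, the IGA flow is the flow of $V+\bar L/\lambda$. By Grönwall's inequality, it converges on $[0,T]$ to the flow of $V$ as $\lambda\to\infty$. For large $\lambda$, its objective is below $V_*+\delta$ at time $T$, and hence at all later times. This proves (11).

**Sigmoid head.** Fix $\lambda$. We show that the flow reaches the global infimum of $J_\lambda$, by a variant of Minty's monotonicity argument. Put $\pi_y(x)=(1+\bar bcy)P(y\mid s)$, which is bounded away from zero. Differentiation gives $\nabla J_\lambda=\mathbb E_0[\xi(X)K(X,\cdot)]$, where

$$\xi=\pi_-q-\pi_+(1-q)+q(1-q)\,\psi[q],$$

$$\psi[q](x)=2\lambda\operatorname{Var}(b)\,(1-2\eta(s))\,c\ \mathbb E_0[C'\gamma(X')K(x,X')].$$

Both functions are bounded uniformly in $z$.

By (12), there are times $t_j\to\infty$ with $t_j\|\nabla J_\lambda(z_{t_j})\|^2\to0$. Write $z_j,q_j,\xi_j$ for the values at these times. Then $\mathbb E_0[\xi_jz_j]=\langle\nabla J_\lambda(z_j),z_j\rangle\to0$. Similarly, $\mathbb E_0[\xi_jf]\to0$ for every $f\in H$, and by density for every $f\in L^1$.

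Pass to a subsequence along which $q_j$ converges weak-*. Since $\gamma$ is affine in $q$, the functions $\psi[q_j]$ converge pointwise and boundedly to some $\psi$. Define

$$\Xi(x,z)=q(1-q)\big[\pi_-(1+e^z)-\pi_+(1+e^{-z})+\psi(x)\big],\qquad q=q(z).$$

This is $\xi$ with $\psi[q]$ replaced by $\psi$. The bracket increases strictly from $-\infty$ to $\infty$, so it has a unique zero $z_\infty(x)$, which is bounded in $x$. The bracket equals $\pi_-(e^z-e^{z_\infty})-\pi_+(e^{-z}-e^{-z_\infty})$, and $q(1-q)\ge e^{-|z|}/4$. Hence, for some constant $c_0>0$,

$$\Xi(x,z)(z-z_\infty)\ge c_0\min\big(|z-z_\infty|,\,|z-z_\infty|^2\big). \tag{13}$$

We know that $\mathbb E_0[\xi_j(z_j-z_\infty)]\to0$. Since $q(1-q)(1+|z|)$ is bounded, dominated convergence lets us replace $\xi_j$ by $\Xi(\cdot,z_j)$. Then (13) gives $z_j\to z_\infty$ in $L^1$, and so $\psi=\psi[q(z_\infty)]$.

As a functional of $q$, $J_\lambda$ is a cross-entropy plus the squared norm of an affine map, so it is convex. The vanishing of the bracket is its first-order condition. Thus $J_\lambda(z_\infty)\le\inf_HJ_\lambda$. Since $J_\lambda$ is continuous in $L^1$ and decreases along the flow, $J_\lambda(z_t)\to\inf_HJ_\lambda$. Finally,

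$$\limsup_{t\to\infty}V(z_t^\lambda)\le\lambda^{-1}\inf_HJ_\lambda\longrightarrow V_*\qquad(\lambda\to\infty),$$

which proves (11). □

### B.4 Proof of Theorem 4.2

Use Theorem 4.1 with $K=K_2$ to choose $\lambda$ and $T$ for which the error is below $\delta/2$. It suffices to prove that $z_{\theta_T}\to z_T^\lambda$ uniformly on $\mathcal X$. All limits below are in probability.

At initialization the output is zero, and the tangent kernel tends uniformly to $K$ by the uniform law of large numbers. The initial objective is therefore bounded with probability tending to one. As in (12), $\|\theta_t-\theta_0\|$ is then bounded on $[0,T]$.

The Hessian $\nabla_\theta^2z_\theta(x)$ is block diagonal over units. On any ball of fixed radius about $\theta_0$, its operator norm is $O((1+\max_j|v_j(0)|)/\sqrt m)=o(1)$. Hence, uniformly on $[0,T]$, the outputs stay bounded and the tangent kernel tends to $K$.

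Differentiating the empirical objective now gives $\partial_tz_{\theta_t}=\mathcal V(z_{\theta_t};\hat P)+o(1)$ in the supremum norm, where $\hat P$ denotes the empirical laws and

$$\mathcal V(z;P)(x)=-\int\ell'_1K(x_1,x)\,d\bar P-2\lambda\,\mathbb E\iint\ell'_1K(x_1,x_2)\,\ell''_2K(x_2,x)\,d(P_{\mathcal E}-\bar P)^{\otimes2}.$$

Here $\ell'_i$ and $\ell''_i$ are evaluated at $(z(x_i),y_i)$. The kernel flow solves $\partial_tz=\mathcal V(z;P)$ exactly.

The map $\mathcal V(\cdot;P)$ is Lipschitz on bounded subsets of $C(\mathcal X)$, uniformly over the probability laws $P$. Along the kernel flow on $[0,T]$, the integrands form a bounded equicontinuous family on a compact space. Weak convergence of the empirical laws therefore gives $\mathcal V(z^\lambda_t;\hat P)\to\mathcal V(z^\lambda_t;P)$ uniformly in $t$ and $x$. Grönwall's inequality completes the proof. □
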